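\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\dom}{\operatorname{D}}
\newcommand{\spec}{\operatorname{Spec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}

\title{On the limit of the quadratic method in one dimension: spectrum or resonances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quadratic method with domain truncation is studied for Schr\"odinger operators, $2\times2$ first order systems and Jacobi matrices on the half-line. The coefficients are real, and the only condition at infinity is the limit point condition. An alternative is established. Either the second order spectra approximate the whole spectrum along a sequence of cut-offs, or they accumulate at no real point. In the latter case the Weyl function continues meromorphically to a strip, and inside this strip the second order spectra converge to the resonances and their conjugates. A version for Schr\"odinger operators on the line with two ends of the same type is also given. If the negative part of the potential is $o(x^2)$, the whole spectrum is recovered as the cut-off grows outside a set of finite measure. This growth condition is sharp: the inverted harmonic oscillator has spectrum $\RR$, while its second order spectra converge to $\{\pm i\}\cup(\RR\pm2i)$.
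\end{abstract}

\tableofcontents

\newpage

\section{Introduction}

The quadratic method locates the spectrum of a self-adjoint operator $A$ through the numbers $z\in\CC$ for which the compression of $(A-z)^2$ to a trial space is singular. These numbers form the second order spectrum. Each of them certifies that an interval of length $2|\Im z|$ meets the spectrum of $A$, so, in contrast to the Galerkin method, no spurious eigenvalue is ever reported. Two questions remain. Can part of the spectrum go unreported? And what is the meaning of the points which settle away from the real axis?

Davies \cite{Davies} introduced second order spectra in connection with resonances. Their use for pollution-free enclosures is due to Shargorodsky \cite{Shar00} and to Levitin and Shargorodsky \cite{LS}, who asked whether they capture the whole spectrum. They do capture isolated eigenvalues of finite multiplicity \cite{B06,B07,BS}, and the optimal rate was found by Strauss \cite{Strauss}. Boulton and Hobiny \cite{BH} analysed the combination of domain truncation and finite elements for one-dimensional Schr\"odinger operators whose potential tends to $+\infty$.

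Less is known beyond the discrete spectrum. Shargorodsky \cite{Shar13} constructed bounded operators, and very sparse sequences of trial spaces, for which most of the essential spectrum is lost. He noted that no such loss had been seen in computations, and left open whether it matters in practice. The relation between second order spectra and resonances was raised again, on numerical grounds, in \cite{B04}. In this paper we keep the domain truncation of \cite{BH}, drop the hypotheses on the size and sign of the potential, and find that these two matters are linked. On the half-line, if the method misses a single point of the spectrum for all large cut-offs, then it misses every point, and near the real axis it computes the resonances instead.

Section~\ref{setting} describes the operators and the trial spaces. For differential operators the latter consist of all the functions in the domain supported in a given interval. Our statements on limit sets carry over to finite elements if the mesh is refined fast enough as the interval grows. We do not quantify this rate.

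Section~\ref{exactsec} gives a criterion for spectral exactness, Theorem~\ref{criterion}, for general self-adjoint operators and trial spaces of finite defect. It makes no distinction between discrete and essential spectrum.

Our main result is Theorem~\ref{main} in Section~\ref{mainsec}. It concerns real Schr\"odinger operators, $2\times2$ first order systems and Jacobi matrices on the half-line, in the limit point case. To each of them we attach an exponent $\gamma\in[0,\infty]$. If $\gamma=0$, the whole spectrum is approximated along a sequence of cut-offs. If $\gamma>0$, the spectrum is $\RR$, no real point is approximated, and in the strip $|\Im z|<\gamma$ the second order spectra converge to the resonances and their conjugates. When $\gamma$ is finite they accumulate at every point of the two boundary lines, so the strip cannot be widened.

Section~\ref{linesec} treats Schr\"odinger operators on the line. Theorem~\ref{line} covers the cases where the exponents of the two ends are both zero or both positive. The mixed case is left open. Theorem~\ref{growth} shows that, if $V\geq-o(x^2)$, the method is exact on $(-L,L)$ as $L\to\infty$ outside a set of finite measure.

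Section~\ref{examples} contains three explicit models. The inverted harmonic oscillator shows that Theorem~\ref{growth} is sharp. For a layered medium the method finds all the resonances. For a certain Jacobi matrix, the dimension of the trial spaces grows by one at each step and yet the limit set is disjoint from the spectrum. Both possibilities were raised in \cite[\S4]{Shar13} for bounded operators; our example is unbounded.

Several ideas are borrowed. The frame in Lemma~\ref{frame} is the Arov gauge for canonical systems, see \cite{BLY}, and the substitution \eqref{normal} is of Harris--Lutz type \cite{HL}. The case $\gamma>0$ parallels the theorems of Nevai and Totik \cite{NT} and of Mhaskar and Saff \cite{MS} on zeros of orthogonal polynomials on the unit circle. On the real axis, \eqref{asym} is an asymptotic formula of the kind studied in \cite{MNT}. A horizontal line which limits the convergence of resonances also occurs, for a different approximation, in \cite{FH}.

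\subsubsection*{Notation}

Throughout, $A:\dom(A)\longrightarrow\cH$ is self-adjoint and inner products are linear in the first entry. The open upper half-plane is $\CC_+$, and $\BB(s,\lambda)$ is the open disk of radius $s$ and centre $\lambda$. For a function of $z$ we put $f^\#(z)=\overline{f(\bar z)}$. Positive constants $c$ and $C$ may change from line to line.

Sets $S_n\subset\CC$ \emph{accumulate} at $z$ if $\liminf\dist[z,S_n]=0$. They \emph{converge} to $S$ in an open set $U\supset S$ if $\dist[z,S_n]\to0$ for all $z\in S$ and they accumulate at no other point of $U$.

\section{The quadratic method on truncated domains}\label{setting}

We call a subspace $\cL\subset\dom(A)$ \emph{admissible} if it is closed in the graph norm and, with this norm, compactly embedded in $\cH$. Its second order spectrum $\spec_2(A,\cL)$ is the set of $z\in\CC$ for which some $f\in\cL\setminus\{0\}$ satisfies
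\[
\langle(A-z)f,(A-\bar z)g\rangle=0\qquad\forall g\in\cL .
\]
Taking real parts with $g=f$ gives $\|(A-\Re z)f\|=|\Im z|\,\|f\|$, and hence the enclosure $\dist[\Re z,\spec(A)]\leq|\Im z|$ of \cite{Shar00,LS}. In particular, every real accumulation point of a sequence of second order spectra lies in $\spec(A)$. We say that a sequence $(\cL_n)$ is \emph{exact} if
\[
\dist[\lambda,\spec_2(A,\cL_n)]\to0\qquad\forall\lambda\in\spec(A).
\]

Let $Q(z)$ be the operator on $\cL$ which represents the form $\langle(A-z)f,(A-\bar z)g\rangle$ in the graph inner product. Then $Q(z)-I$ is a polynomial in $z$ with compact coefficients. So $\spec_2(A,\cL)$ is the set where $Q(z)$ is not invertible. The following standard observation allows us to separate truncation from discretisation.

\begin{lem}\label{mesh}
Let $\cL$ be admissible and let $\spec_2(A,\cL)$ be discrete. Let $\cL^h\subset\cL$ be finite-dimensional subspaces whose graph-orthogonal projections $P_h$ tend strongly to the identity of $\cL$ as $h\to0$. Then $\spec_2(A,\cL^h)$ converges to $\spec_2(A,\cL)$ in $\CC$.
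\end{lem}
\begin{proof}
The set $\spec_2(A,\cL^h)$ is where $Q_h(z)=I+P_h(Q(z)-I)P_h$ is singular. By compactness, $Q_h\to Q$ in norm, locally uniformly. Hence, on a compact set disjoint from $\spec_2(A,\cL)$, the inverses $Q_h(z)^{-1}$ exist and are uniformly bounded for small $h$. Let $z_0\in\spec_2(A,\cL)$, and apply this to a small circle around $z_0$. If $Q_h$ were invertible inside the circle for a sequence $h\to0$, the maximum principle would bound $Q_h(z_0)^{-1}$. Then $Q(z_0)$ would be invertible, which is false.
\end{proof}

All the operators that we consider are governed by a system
\begin{equation}\label{system}
u'=\bJ(zw-q)u,\qquad\bJ=\begin{bmatrix}0&1\\-1&0\end{bmatrix},
\end{equation}
where $w(x)\geq0$ and $q(x)$ are real, symmetric and locally integrable on $[0,\infty)$. We use the two \emph{bilinear} expressions
\[
u\cdot v=u^Twv\qquad\text{and}\qquad[u,v]=u^T\bJ v=\det(u,v).
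\]
If $u$ and $v$ solve \eqref{system} at $z$ and $\zeta$ respectively, then
\begin{equation}\label{lagrange}
[u,v]'=(z-\zeta)\,u\cdot v .
\end{equation}
If $v$ is holomorphic in the parameter, differentiation at $\zeta=z$ gives
\begin{equation}\label{confluent}
[u,\partial_zv]'=-u\cdot v .
\end{equation}
Fix a real unit vector $\xi$. Let $\varphi(x,z)$ be the solution with $\varphi(0,z)=\xi$, and let $\vartheta(x,z)$ be a solution with a fixed real initial value and $[\vartheta,\varphi]=1$. The operator $H$ belongs to one of three classes.

\begin{itemize}
\item[(S)] $H=-\dd^2/\dd x^2+V$ in $L^2(0,\infty)$, with $V\in L^2_{\mathrm{loc}}[0,\infty)$ real. Here $w=\operatorname{diag}(1,0)$ and $q=\operatorname{diag}(V,-1)$. A scalar function $f$ is identified with $(f,f')^T$, and the boundary condition is that this vector is a multiple of $\xi$ at $0$.
\item[(D)] $H=w^{-1}(q-\bJ\,\dd/\dd x)$ in $L^2((0,\infty),w\,\dd x)$, with $w$ positive definite almost everywhere and boundary condition $f(0)\in\CC\xi$. This includes Dirac and wave operators.
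\item[(J)] $H$ is a Jacobi matrix in $\ell^2(\{0,1,\dots\})$, with real diagonal and positive off-diagonal entries. The Appendix recalls how to choose $w$, $q$ and $\xi$ so that $\varphi(x,z)\cdot\varphi(x,\zeta)=p_k(z)p_k(\zeta)$ on $[k,k+1)$, where $p_k$ are the orthonormal polynomials. Cut-offs $L$ are integers $\geq2$ in this class.
\end{itemize}

We always assume the limit point case at infinity, so that $H$ is self-adjoint on its maximal domain. We shall use the following facts of Weyl theory \cite{Akhiezer,Remling,Weidmann}. For $z\in\CC_+$, the solutions with $\int_0^\infty u\cdot\bar u<\infty$ are the multiples of $\vartheta+m(z)\varphi$, and they satisfy $[u,\bar u](x)\to0$ as $x\to\infty$. The Weyl function $m$ maps $\CC_+$ holomorphically into itself. The operator $H$ is unitarily equivalent to multiplication by $\lambda$ in $L^2(\mu)$, where $\mu$ is the vague limit of $\pi^{-1}\Im m(\lambda+i\varepsilon)\,\dd\lambda$ as $\varepsilon\downarrow0$. If $m$ continues meromorphically across $\RR$, the poles of the continuation are the \emph{resonances} of $H$.

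Let $\Omega=[0,L)$. Let $\cK_\Omega$ be the space of functions, or sequences, supported in $\Omega$, and set
\[
\cL_\Omega=\{f\in\dom(H)\cap\cK_\Omega:Hf\in\cK_\Omega\},\qquad
G_\Omega(z)=\int_0^L\varphi(x,z)\cdot\varphi(x,z)\,\dd x .
\]
We abbreviate these to $\cL_L$ and $G_L$. Note that $G_L$ involves no complex conjugation. For a Schr\"odinger operator on $\RR$, in the limit point case at both ends, we take $\Omega=(-L_-,L_+)$, define $\cK_\Omega$ and $\cL_\Omega$ in the same way, and set
\[
G_\Omega(z)=\det\left[\int_\Omega u_ju_k\right]_{j,k=1}^2 .
\]
Here $u_1,u_2$ are any solutions at $z$ with $[u_1,u_2]=1$. In every case $G_\Omega$ is entire, and positive on $\RR$.

\begin{lem}\label{gram}
The space $\cL_\Omega$ is admissible. The orthogonal complement of $(H-\bar z)\cL_\Omega$ in $\cK_\Omega$ is spanned by the restriction to $\Omega$ of $\varphi(\cdot,z)$, or by those of $u_1,u_2$ on the line. Moreover,
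\[
\spec_2(H,\cL_\Omega)=\{z\in\CC:G_\Omega(z)=0\}.
\]
\end{lem}
\begin{proof}
Denote by $\cN_z$ the span in the statement, and consider first the differential operators. For $f\in\cK_\Omega$, the differential equation $(H-z)g=f$ has a unique solution which vanishes to the right of $\Omega$. By variation of constants, $f\mapsto g\!\upharpoonright_\Omega$ is a Hilbert--Schmidt map. This gives admissibility. For any solution $u$ at $z$ we have $[g,u]'=f\cdot u$. Hence $g\in\cL_\Omega$ if and only if $\int_\Omega f\cdot u=0$ for all $u\in\cN_z$. That is, $H-z$ maps $\cL_\Omega$ bijectively onto $\cK_\Omega\ominus\cN_{\bar z}$. In class (J) the same holds by counting dimensions, since $\cL_L$ consists of the sequences supported in $\{0,\dots,L-2\}$.

It follows that $z\in\spec_2(H,\cL_\Omega)$ if and only if a non-zero element of $\cN_z$ is orthogonal to $\cN_{\bar z}$. This means that $G_\Omega(z)=0$.
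\end{proof}

On the line $\cL_\Omega=W_0^{2,2}(\Omega)$, so Lemma~\ref{mesh} applies to cubic Hermite elements which vanish at the endpoints together with their derivatives. (The elements in \cite{BH} carry only the Dirichlet condition. The condition on the derivative is what places them in $\dom(H)$.) By a diagonal choice there is $h(\Omega)>0$ such that every statement below on exactness, accumulation or convergence of sets remains true for finite elements of mesh size $h\leq h(\Omega)$.

\section{Spectral exactness}\label{exactsec}

In this section $A$ is any self-adjoint operator. We say that an admissible space $\cL$ has \emph{defect} $r\in\mathbb{N}$ in a closed subspace $\cK\subset\cH$ if $A\!\upharpoonright_\cL$ has a self-adjoint extension $A_0$ acting in $\cK$, and
\[
\cN_z=\cK\ominus(A-\bar z)\cL
\]
has dimension $r$ for all non-real $z$. The space $\cL_\Omega$ has defect $1$ in $\cK_\Omega$ on the half-line, and defect $2$ on the line. For $A_0$ we may impose a real boundary condition at each artificial endpoint, or truncate the Jacobi matrix.

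For $\omega\in\CC_+$, and orthonormal bases $\{e_j\}$ of $\cN_\omega$ and $\{e_k'\}$ of $\cN_{\bar\omega}$, let
\[
\kappa_\omega(\cL)=\left|\det[\langle e_j,e_k'\rangle]\right|\in[0,1].
\]
This is the product of the cosines of the principal angles between the two spaces.

If $z\notin\spec_2(A,\cL)$, then $Q(z)$ is invertible. So for every $f\in\cK$ there is a unique $v(z)\in\cL$ such that
\begin{equation}\label{proj}
\Pi(z)f:=f-(A-z)v(z)\in\cN_z .
\end{equation}
Both $v(z)$ and $\Pi(z)$ are holomorphic outside $\spec_2(A,\cL)$, and $\Pi(z)$ is the projection of $\cK$ onto $\cN_z$ along $(A-z)\cL$. The single number $\kappa_\omega(\cL)$ controls this projection near any real point which the method misses.

\begin{lem}\label{projbound}
Let $\lambda\in\RR$, $\omega\in\CC_+$ and $0<s\leq\Im\omega/8$. Suppose that $\cL$ has defect $r$, that $\kappa_\omega(\cL)>0$, and that $\spec_2(A,\cL)\cap\BB(4s,\lambda)=\varnothing$. Then
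\[
\log\|\Pi(z)\|\leq C\big(1-\log\kappa_\omega(\cL)\big)\qquad\text{for }|z-\lambda|\leq2s,
\]
where $C$ depends only on $\lambda$, $\omega$, $s$ and $r$.
\end{lem}
\begin{proof}
Let $\Gamma:\CC^r\longrightarrow\cK$ be an isometry with range $\cN_\omega$. For non-real $z$ put
\[
\Gamma(z)=(A_0-\omega)(A_0-z)^{-1}\Gamma,\qquad W(z)=\Gamma(\bar z)^*\Gamma(z).
\]
If $g\in\cL$, then $\langle\Gamma(z)e,(A-\bar z)g\rangle=\langle\Gamma e,(A-\bar\omega)g\rangle=0$. Since $\Gamma(z)$ is injective, its range is $\cN_z$. The function $W$ is holomorphic, and $|\det W(\omega)|=\kappa_\omega(\cL)$ because $\Gamma(\bar\omega)$ is also an isometry. As $\Gamma(\bar z)^*$ annihilates $(A-z)\cL$, it follows from \eqref{proj} that
\begin{equation}\label{piformula}
\Pi(z)=\Gamma(z)W(z)^{-1}\Gamma(\bar z)^*
\end{equation}
wherever both sides are defined.

Let $0<\eta\leq4s$. In the half-plane $\Im z\geq\eta$, the norms of $\Gamma(z)$ and $\Gamma(\bar z)$ are at most $C_1|z+i|/\eta$, where $C_1$ depends only on $\omega$. Hence
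\[
\Phi_\eta(z)=\left(\frac{\eta}{C_1(z+i)}\right)^{2r}\det W(z)
\]
satisfies $|\Phi_\eta|\leq1$ there. Thus $\log|\Phi_\eta(\omega)|$ is bounded above by the Poisson integral of $\log|\Phi_\eta|\leq0$ over the line $\Im z=\eta$. The Poisson kernel at $\omega$ is bounded below for $|x-\lambda|\leq4s$, uniformly in $\eta$. Therefore
\[
\int_{\lambda-4s}^{\lambda+4s}\log\frac1{|\Phi_\eta(x+i\eta)|}\,\dd x\leq C\big(1+|\log\eta|-\log\kappa_\omega(\cL)\big).
\]
By \eqref{piformula} and the inequality $\|W^{-1}\|\leq\|W\|^{r-1}/|\det W|$, we have $\|\Pi(x\pm i\eta)\|\leq1/|\Phi_\eta(x+i\eta)|$ inside the disk. Integration in $\eta$ now bounds the area integral of $\log^+\|\Pi\|$ over $\BB(4s,\lambda)$ by $C(1-\log\kappa_\omega(\cL))$. Since $\log^+\|\Pi\|$ is subharmonic in this disk, the mean value inequality completes the proof.
\end{proof}

\begin{thm}\label{criterion}
Let $\cL_n$ have a fixed defect $r$ in $\cK_n$, and let $t_n\to\infty$. Assume the following.
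\begin{enumerate}
\item[(i)] For some $\omega\in\CC_+$, $\log\kappa_\omega(\cL_n)=o(t_n)$.
\item[(ii)] For each $f$ in a dense subset of $\cH$ and each compact $\Delta\subset\CC_+$ there is $c>0$ such that, for large $n$,
\[
f\in\cK_n\qquad\text{and}\qquad\sup_{z\in\Delta}\dist[f,(A-z)\cL_n]\leq e^{-ct_n}.
\]
\end{enumerate}
Then $(\cL_n)$ is exact. Condition \textup{(i)} is automatic if $\spec(A)\neq\RR$.
\end{thm}
\begin{proof}
Suppose that $\spec_2(A,\cL_n)$ avoids $\BB(4s,\lambda)$ along a subsequence, where $\lambda\in\RR$ and $0<s\leq\Im\omega/8$. We must show that $\lambda\notin\spec(A)$.

Let $\Delta$ be the closure of $\BB(s/2,\lambda+is)$ and take $f$ as in (ii). By Lemma~\ref{projbound}, $\|\Pi_n(z)f\|\leq e^{o(t_n)}$ for $|z-\lambda|\leq2s$. Since $\Pi_n(z)$ annihilates $(A-z)\cL_n$, we also have $\|\Pi_n(z)f\|\leq e^{-ct_n+o(t_n)}$ on $\Delta$. The two-constants theorem \cite{Ransford}, applied to the subharmonic function $\log\|\Pi_n(z)f\|$, gives $\theta>0$ such that
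\[
\varepsilon_n:=\max_{|z-\lambda|=s}\|\Pi_n(z)f\|\leq e^{-\theta ct_n+o(t_n)}\to0 .
\]
Let $p(z)=(z-\lambda)^2-s^2$. On the circle $|z-\lambda|=s$ we have $|p(z)|=2s|\Im z|$, so $\|p(z)(A-z)^{-1}\|\leq2s$ at its non-real points. Integrate the identity
\[
p(z)(A-z)^{-1}f=p(z)v_n(z)+p(z)(A-z)^{-1}\Pi_n(z)f
\]
around this circle. The first term on the right is holomorphic in the disk. So the spectral theorem yields
\[
\|p(A)\mathbf{1}_{(\lambda-s,\lambda+s)}(A)f\|\leq2s^2\varepsilon_n\to0 .
\]
As $f$ ranges over a dense set, $\mathbf{1}_{(\lambda-s,\lambda+s)}(A)=0$.

For the last assertion, let $b\in\RR$ be at distance $d>0$ from $\spec(A)$ and put $\omega=b+id/4$. For a unit vector $e\in\cN_\omega$ and $g\in\cL_n$,
\[
|\langle e,(A-\omega)g\rangle|=\tfrac d2|\langle e,g\rangle|\leq\tfrac12\|(A-\omega)g\| .
\]
Hence the orthogonal projection of $e$ onto $\cN_{\bar\omega}$ has norm at least $\sqrt3/2$, and $\kappa_\omega(\cL_n)\geq(\sqrt3/2)^r$.
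\end{proof}

\section{Spectrum or resonances}\label{mainsec}

We return to the half-line. We shall see that condition (ii) of Theorem~\ref{criterion} always holds on a suitable time scale. If condition (i) fails along every sequence of cut-offs then, on the same time scale, \eqref{system} is an exponentially small perturbation of a system with constant coefficients.

Fix $y>0$ and write $\phi=\varphi(\cdot,iy)$. For $x>0$ define
\[
N(x)=\int_0^x\phi\cdot\bar\phi,\qquad t(x)=\frac{\log N(x)}{2y},\qquad\rho(x)=\frac1{N(x)}\int_0^x\phi\cdot\phi .
\]
By Lemma~\ref{gram},
\begin{equation}\label{kapparho}
\kappa_{iy}(\cL_L)=|\rho(L)| .
\end{equation}
By \eqref{lagrange}, $[\phi,\bar\phi]=2iyN\neq0$, so $\phi(x)$ and $\bar\phi(x)$ form a basis of $\CC^2$. As $w$ is real and non-zero almost everywhere, $\phi\cdot\bar\phi>0$ almost everywhere. Also $N\to\infty$, by the limit point condition. We may therefore use $t$ as independent variable, and a dot will denote $\dd/\dd t$. Put
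\[
a=\frac{\phi\cdot\phi}{\phi\cdot\bar\phi},\qquad\text{so that}\qquad|a|\leq1\quad\text{and}\quad\dot\rho=2y(a-\rho).
\]
To a vector function $u$ we assign the coordinates $Y_u=(\alpha,\beta)^T$ given by
\[
u=\frac{\alpha\phi+\beta\bar\phi}{\sqrt{2yN}} .
\]
This frame does not depend on $z$. We have $Y_{\bar u}=(\bar\beta,\bar\alpha)^T$ and
\begin{gather}
[u,v]=i\det(Y_u,Y_v),\qquad[u,\bar u]=i(|\alpha|^2-|\beta|^2),\label{bracket}\\
(|\alpha|-|\beta|)^2\,\dd t\leq u\cdot\bar u\,\dd x\leq(|\alpha|+|\beta|)^2\,\dd t .\label{density}
\end{gather}

\begin{lem}\label{frame}
If $u$ solves \eqref{system}, then $\dot Y_u=(\Lambda+M(a))Y_u$, where
\[
\Lambda=\begin{bmatrix}-iz&0\\0&iz\end{bmatrix}\qquad\text{and}\qquad M(a)=\begin{bmatrix}0&(y-iz)\bar a\\(y+iz)a&0\end{bmatrix}.
\]
\end{lem}
\begin{proof}
We have $[u,\bar\phi]=i\alpha\sqrt{2yN}$ and $[u,\phi]=-i\beta\sqrt{2yN}$. By \eqref{lagrange}, their derivatives in $x$ are $(z+iy)\,u\cdot\bar\phi$ and $(z-iy)\,u\cdot\phi$. Since $\sqrt N=e^{yt}$ and $2yN\,\dd t=\phi\cdot\bar\phi\,\dd x$, this reads
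\[
\dot\alpha+y\alpha=(y-iz)(\alpha+\bar a\beta),\qquad\dot\beta+y\beta=(y+iz)(a\alpha+\beta).\qedhere
\]
\end{proof}

\begin{lem}\label{expgrowth}
For each compact $\Delta\subset\CC_+$ there is $c>0$ such that $u=\varphi(\cdot,z)$ satisfies
\[
\int_0^xu\cdot\bar u\geq e^{ct(x)}\qquad\text{for all $z\in\Delta$ and all large $x$}.
\]
In class \textup{(S)} this holds uniformly for all the solutions whose initial value is a unit vector with $-i[u,\bar u](0)\geq0$.
\end{lem}
\begin{proof}
Keep the initial value fixed and let $z$ vary in $\CC_+$. By \eqref{lagrange} and \eqref{bracket},
\[
k:=|\alpha|^2-|\beta|^2=k_0+2\Im z\int_0^xu\cdot\bar u,\qquad0\leq k_0\leq1 .
\]
So $\beta/\alpha$ maps $\CC_+$ holomorphically into the unit disk. By compactness, $k\geq c_0>0$ for $x\geq1$, $z\in\Delta\cup\{iy\}$ and all the initial values considered. At $z=iy$ the bracket $[u,\phi]$ is constant, so $\beta\to0$ uniformly, and $|\beta/\alpha|\leq1/2$ for large $x$. By the Schwarz--Pick lemma, $|\beta/\alpha|\leq b<1$ on $\Delta$ for the same $x$. Now \eqref{density} gives
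\[
\dot k\geq2\Im z\,(|\alpha|-|\beta|)^2\geq2\Im z\,\frac{1-b}{1+b}\,k ,
\]
and the claim follows.
\end{proof}

The coefficient $a$ need not be small; in class (S) it has modulus one. However, its average $\rho$ can take its place. Suppose that $\rho\to0$, and put $K=M(\rho)/2y$. Then $\dot K=M(a)-2yK$. For $z$ in a bounded set and $t$ large, $I+K$ is invertible, and the substitution $Y_u=(I+K)Z$ gives
\begin{equation}\label{normal}
\dot Z=(\Lambda+E)Z,\qquad E=(I+K)^{-1}\big(\Lambda K-K\Lambda+M(a)K+2yK\big).
\end{equation}
The matrix $E$ is holomorphic in $z$, and $\|E\|\leq C|\rho|$. By Gronwall's inequality,
\begin{equation}\label{gronwall}
\|Y_u\|\leq C\|u(0)\|\exp\Big(t|\Im z|+C\int_0^t|\rho|\,\dd t\Big)\qquad\text{for }t\geq0,
\end{equation}
locally uniformly in $z$.

\begin{lem}\label{jost}
Suppose that $\rho=O(e^{-2gt})$ for some $g>0$. Then the following hold as $x\to\infty$, locally uniformly in $z$.
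\begin{enumerate}
\item[(a)] There is a solution $\psi(\cdot,z)$, holomorphic in $\Im z>-g$, such that
\[
Y_\psi=e^{izt}\big((0,1)^T+O(e^{-2gt})\big).
\]
It is square integrable for $z\in\CC_+$.
\item[(b)] For $|\Im z|<g$ we have $[\psi^\#,\psi]=i$, and solutions $u,v$ at $z$ with bounded initial values satisfy
\[
\int_0^xu\cdot v=t\big([u,\psi][v,\psi^\#]+[u,\psi^\#][v,\psi]\big)+O(1).
\]
\item[(c)] If $u(\cdot,z)$ has a fixed real non-zero initial value, then
\begin{align*}
\Big|\int_0^xu\cdot u\Big|&\leq Ct^2e^{2t(|\Im z|-g)_+}&&\text{for }z\in\CC,\\
\log\int_0^xu\cdot\bar u&=2t\Im z+O(1)&&\text{for }z\in\CC_+ .
\end{align*}
\end{enumerate}
\end{lem}
\begin{proof}
(a) The function $Z=e^{izt}X$ solves \eqref{normal} provided
\[
X(t)=\begin{bmatrix}0\\1\end{bmatrix}-\int_t^\infty\begin{bmatrix}e^{2iz(\tau-t)}&0\\0&1\end{bmatrix}E(\tau)X(\tau)\,\dd\tau .
\]
For $z$ in a compact subset of $\Im z>-g$, the integral operator has norm $O(e^{-2gt_1})$ on $L^\infty(t_1,\infty)$. So for large $t_1$ there is a unique bounded solution. It is holomorphic in $z$ and equals $(0,1)^T+O(e^{-2gt})$. By uniqueness, the resulting solution $\psi$ of \eqref{system} does not depend on $t_1$ or on the compact set. Square integrability follows from \eqref{density}.

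(b) We have $Y_{\psi^\#}=e^{-izt}((1,0)^T+O(e^{-2gt}))$. By \eqref{bracket}, the constant $[\psi^\#,\psi]$ is $i$. Cauchy's estimates show that the $z$-derivatives of the two error terms are also $O(e^{-2gt})$. Hence
\[
[\psi,\partial_z\psi]=O(e^{-2(g+\Im z)t}),\qquad[\psi^\#,\partial_z\psi]=-t+O(e^{-2gt}).
\]
By \eqref{confluent} and conjugation, the integrals of $\psi\cdot\psi$ and $\psi^\#\cdot\psi^\#$ are bounded, and that of $\psi^\#\cdot\psi$ is $t+O(1)$. It remains to substitute $u=-i[u,\psi]\psi^\#+i[u,\psi^\#]\psi$, and likewise for $v$.

(c) By \eqref{gronwall}, $\|Y_u\|\leq Ce^{t|\Im z|}$. The second row of \eqref{normal} then gives
\[
Z_2(t)=e^{iz(t-t_1)}Z_2(t_1)+\int_{t_1}^te^{iz(t-\tau)}\,O\big(e^{\tau(|\Im z|-2g)}\big)\,\dd\tau .
\]
An exponential is bounded by the sum of its values at the endpoints, and $\beta=Z_2+O(|\rho|\,\|Z\|)$. So
\begin{equation}\label{beta}
|\beta|\leq Ct\big(e^{-t\Im z}+e^{t(|\Im z|-2g)}\big).
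\end{equation}
By Cauchy's estimates on circles of radius $1/t$, the derivatives $\partial_z\alpha$ and $\partial_z\beta$ obey the bounds for $\alpha$ and $\beta$ with an extra factor $Ct$. According to \eqref{confluent}, $\int_0^xu\cdot u=-i(\alpha\,\partial_z\beta-\beta\,\partial_z\alpha)$. This proves the first estimate for $\Im z\geq0$, and conjugation gives it for $\Im z\leq0$.

Let $z\in\CC_+$. Then $u$ is not square integrable, since $m(z)$ is not real. So $[u,\psi]\neq0$, and \eqref{bracket} gives $\|Y_u\|\geq c/\|Y_\psi\|\geq ce^{t\Im z}$. By \eqref{beta}, $\beta=o(e^{t\Im z})$. Hence $2\Im z\int_0^xu\cdot\bar u=|\alpha|^2-|\beta|^2$ is comparable with $e^{2t\Im z}$.
\end{proof}

We can now define the exponent of $H$. Recall that $\rho$ and $t$ depend on $y$, and set
\[
\gamma(y)=\sup\{g\in[0,y]:\rho=O(e^{-2gt})\text{ as }x\to\infty\},\qquad\gamma=\sup_{y>0}\gamma(y).
\]

\begin{lem}\label{exponent}
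For every $y>0$, $\gamma(y)=\min\{y,\gamma\}$. If $\gamma>0$, a change of $y$ alters $t(x)$ by $O(1)$ as $x\to\infty$. In class \textup{(J)}, $\gamma(y)$ is unchanged if $x$ is restricted to the integers.
\end{lem}
\begin{proof}
Let $0<g<\gamma(y)$, and mark with a tilde the quantities built from another value $\tilde y$. Lemma~\ref{jost}(c) at $z=i\tilde y$ gives $\tilde t=t+O(1)$ and $|\tilde\rho|\leq Ct^2e^{-2t\min\{g,\tilde y\}}$. So $\gamma(\tilde y)\geq\min\{\gamma(y),\tilde y\}$. Taking the supremum over $y$ gives $\gamma(\tilde y)\geq\min\{\gamma,\tilde y\}$, and the reverse inequality is clear.

The bound $|\rho|\leq Ce^{-2gt}$ means that $|\int_0^x\phi\cdot\phi|\leq CN(x)^{1-g/y}$. In class (J) both integrals are affine on $[k,k+1]$. There the left side is convex and the right side is concave, so it is enough to check the bound at the integers.
\end{proof}

Thus one value of $y$ decides whether $\gamma=0$. Whenever $\gamma<y$, there exist cut-offs $L_n\to\infty$ such that
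\begin{equation}\label{good}
\frac{\log|\rho(L_n)|}{t(L_n)}\to-2\gamma .
\end{equation}
To locate zeros along such a sequence, we use an argument of Jentzsch--Szeg\H{o} type.

\begin{lem}\label{zeros}
Let $0\leq g<y$ and $v(z)=2(|\Im z|-g)_+$. Let $f_n$ be entire and real on $\RR$, let $t_n\to\infty$, and put $v_n=t_n^{-1}\log|f_n|$. Assume that $v_n\leq v+o(1)$ locally uniformly and that $v_n(iy)\to v(iy)$. If $g>0$, assume also that $v_n(0)\to0$. Then the counting measure of the zeros of $f_n$, divided by $t_n$, converges vaguely to $1/\pi$ times the sum of the length measures on the lines $\Im z=g$ and $\Im z=-g$.
\end{lem}
\begin{proof}
By the compactness theorem for subharmonic functions \cite[Theorem~4.1.9]{Hormander}, every subsequence has a further subsequence which converges in $L^1_{\mathrm{loc}}(\CC)$ to a subharmonic function $\tilde v$, and along which $\limsup v_n\leq\tilde v$ pointwise. Clearly $\tilde v\leq v$. On each component of $\{|\Im z|\neq g\}$, the function $\tilde v-v$ is subharmonic and vanishes at one of the points $iy$, $-iy$, $0$. By the maximum principle it vanishes identically. So $v_n\to v$ in $L^1_{\mathrm{loc}}(\CC)$. The claim follows on taking Laplacians and dividing by $2\pi$.
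\end{proof}

We are ready to state the alternative.

\begin{thm}\label{main}
Let $H$ be an operator of class \textup{(S)}, \textup{(D)} or \textup{(J)} on the half-line, in the limit point case.
\begin{enumerate}
\item[(I)] If $\gamma=0$, then $(\cL_{L_n})$ is exact for every sequence $L_n\to\infty$ satisfying \eqref{good}.
\item[(II)] If $\gamma>0$, the following hold.
\begin{enumerate}
\item[(a)] $\spec(H)=\RR$, and $\mu$ is absolutely continuous with a positive density $\mu'$. The Weyl function continues meromorphically to $\Im z>-\gamma$, without real poles. The function $1/\mu'$ extends holomorphically to the strip $|\Im z|<\gamma$. Its zeros there are the resonances and their conjugates, and their orders are those of the poles of $m$.
\item[(b)] As $L\to\infty$, locally uniformly in this strip,
\begin{equation}\label{asym}
\frac{G_L(z)}{t(L)}=\frac1{\pi\mu'(z)}+O\Big(\frac1{t(L)}\Big).
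\end{equation}
Consequently $\spec_2(H,\cL_L)$ converges in the strip to the set of resonances and their conjugates. A resonance of order $k$ attracts exactly $k$ zeros of $G_L$, counted with multiplicity, at distance $O(t(L)^{-1/k})$.
\item[(c)] Suppose that $\gamma<\infty$. Take $y>\gamma$ and $L_n\to\infty$ satisfying \eqref{good}. Then the counting measure of the zeros of $G_{L_n}$, divided by $t(L_n)$, converges vaguely to $1/\pi$ times the length measure on $\{|\Im z|=\gamma\}$.
\end{enumerate}
\end{enumerate}
\end{thm}
\begin{proof}
(I) Let $f$ have compact support. By Lemmas~\ref{gram} and \ref{expgrowth}, for large $L$ and $z$ in a compact subset of $\CC_+$,
\[
\dist[f,(H-z)\cL_L]=\frac{|\langle f,\varphi(\cdot,\bar z)\rangle|}{\big(\int_0^L\varphi\cdot\bar\varphi\big)^{1/2}}\leq Ce^{-ct(L)/2}.
\]
So condition (ii) of Theorem~\ref{criterion} holds with $t_n=t(L_n)$, for any $L_n\to\infty$. Condition (i) follows from \eqref{kapparho} and \eqref{good}.

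(II) Let $0<g<\gamma$. By Lemma~\ref{exponent} we may take $y>g$ without affecting \eqref{asym}, and then Lemma~\ref{jost} applies. Put $F=[\varphi,\psi]$, which is holomorphic in $\Im z>-g$. We have
\[
\psi=-F\vartheta+[\vartheta,\psi]\varphi .
\]
In $\CC_+$ this solution is square integrable, so $F\neq0$ and $m=-[\vartheta,\psi]/F$ there. This formula continues $m$ to $\Im z>-g$. Its numerator and denominator have no common zero, because $\psi\neq0$. Thus the resonances are the zeros of $F$, with the same orders.

For real $z$ we have $[\bar\psi,\psi]=i$. So $\psi$ is not a multiple of the real solution $\varphi$, and $F(z)\neq0$. Substituting $\psi=-F(\vartheta+m\varphi)$ gives $2|F|^2\Im m=1$. Since $m$ is continuous up to $\RR$, the measure $\mu$ is absolutely continuous and
\[
\frac1{\pi\mu'}=2FF^\#\qquad\text{on }\RR .
\]
As $F$ has no zeros in the closed upper half-plane and $g<\gamma$ was arbitrary, (a) follows.

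Lemma~\ref{jost}(b) with $u=v=\varphi$ gives $G_L=2t(L)FF^\#+O(1)$, which is \eqref{asym}. The rest of (b) follows from Lemma~\ref{gram} and Rouch\'e's theorem.

For (c) we apply Lemma~\ref{zeros} with $g=\gamma$, $f_n=G_{L_n}$ and $t_n=t(L_n)$. The upper bound comes from Lemma~\ref{jost}(c), which holds for all exponents below $\gamma$. Since $G_L(iy)=\rho(L)e^{2yt(L)}$, the condition at $iy$ is \eqref{good}. The condition at $0$ follows from \eqref{asym}.
\end{proof}

\begin{col}\label{allornothing}
For $H$ as in Theorem~\ref{main}, the set of real points at which $\spec_2(H,\cL_L)$ accumulates as $L\to\infty$ is either $\spec(H)$ or empty. It is $\spec(H)$ unless $\mu$ is absolutely continuous with a positive real-analytic density on all of $\RR$. If $\spec(H)\neq\RR$, then $(\cL_{L_n})$ is exact for every $L_n\to\infty$.
\end{col}
\begin{proof}
The first two assertions follow from the theorem. For the third, condition (i) of Theorem~\ref{criterion} is automatic, and (ii) was verified above.
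\end{proof}

Class (J) reaches beyond one-dimensional models. Let $A$ be self-adjoint, and let $f$ be a cyclic unit vector whose spectral measure has infinite support, has finite moments and is determined by them. The Lanczos algorithm turns $A$ into a matrix of class (J). It identifies $\cL_L$ with the Krylov space $\operatorname{Span}\{f,Af,\dots,A^{L-2}f\}$, and $m(z)$ with $\langle(A-z)^{-1}f,f\rangle$. So Theorem~\ref{main} also describes the quadratic method on these spaces.

\section{Schr\"odinger operators on the line}\label{linesec}

Let $H=-\dd^2/\dd x^2+V$ act in $L^2(\RR)$, with $V\in L^2_{\mathrm{loc}}(\RR)$ real and both ends in the limit point case. Let $\phi$ be the solution at $z=iy$ with $\phi(0)=0$ and $\phi'(0)=1$. The half-line Dirichlet problems with potentials $V(\pm x)$ define $N_\pm$, $t_\pm$, $\rho_\pm$ and $\gamma_\pm$. For $\Omega=(-L_-,L_+)$ these functions are evaluated at $L_\pm$, and we put $t_\Omega=\min\{t_+,t_-\}$. An \emph{exhaustion} is a sequence of such intervals with $L_\pm\to\infty$. We call it exact if the spaces $\cL_\Omega$ are.

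\begin{lem}\label{twoends}
An exhaustion is exact if $\log|\rho_+\rho_-|=o(t_\Omega)$. If $\spec(H)\neq\RR$, every exhaustion is exact.
\end{lem}
\begin{proof}
The reflection $x\mapsto-x$ reverses the sign of $-i[u,\bar u](0)$. So Lemma~\ref{expgrowth} applies to each solution on at least one side of the origin, and
\[
\int_\Omega|u|^2\geq e^{ct_\Omega}\big(|u(0)|^2+|u'(0)|^2\big)
\]
for large $L_\pm$ and $z$ in a compact subset of $\CC_+$. By Lemma~\ref{gram}, $\dist[f,(H-z)\cL_\Omega]$ is the maximum of $|\int fu|/\|u\|_{L^2(\Omega)}$ over the non-zero solutions at $z$. This gives condition (ii) of Theorem~\ref{criterion} for compactly supported $f$, and hence the second assertion.

Since $iy$ is not an eigenvalue, there are solutions $u_\pm$ at $iy$ such that $u_\pm$ is square integrable at $\mp\infty$ and $u_\pm-\phi$ is square integrable at $\pm\infty$. In $L^2(\Omega)$, the functions $u_\pm/\sqrt{N_\pm}$ are within $O(e^{-yt_\Omega})$ of the orthonormal pair $\phi\mathbf{1}_{\{\pm x>0\}}/\sqrt{N_\pm}$. Therefore
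\[
\kappa_{iy}(\cL_\Omega)=|\rho_+\rho_-|+O(e^{-yt_\Omega}),
\]
and condition (i) follows from the hypothesis.
\end{proof}

\begin{thm}\label{line}
Let $H$ be as above.
\begin{enumerate}
\item[(I)] If $\gamma_+=\gamma_-=0$, there exists an exact exhaustion.
\item[(II)] Let $0<g<\min\{\gamma_+,\gamma_-\}$ and take $y>g$. Then $\spec(H)=\RR$, and the Green function continues meromorphically from $\CC_+$ to $\Im z>-g$. Its poles, the resonances, are the zeros of a holomorphic function $F$ with $|F|\geq1$ on $\RR$. Along any exhaustion,
\begin{equation}\label{lineasym}
\frac{G_\Omega}{4t_+t_-}=FF^\#+\frac{(t_+-t_-)^2}{4t_+t_-}+O\Big(\frac1{t_\Omega}\Big)
\end{equation}
locally uniformly in $|\Im z|<g$. In particular, $\spec_2(H,\cL_\Omega)$ accumulates at no real point. If $t_+/t_-\to1$, it converges in this strip to the set of resonances and their conjugates.
\end{enumerate}
\end{thm}
\begin{proof}
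(I) If neither $\rho_+$ nor $\rho_-$ tends to zero, we choose an exhaustion along which both stay away from zero and apply Lemma~\ref{twoends}. So assume, by symmetry, that $\rho_+\to0$.

Let $\chi\neq0$ be a solution at $iy$ which is square integrable at $+\infty$. Fix $L_-$ such that $\int_{-L_-}^\infty\chi^2\neq0$. There are arbitrarily large such values, since $\chi$ vanishes on no interval. Let $L_+\to\infty$ along a sequence with $\log|\rho_+|=o(t_+)$. We work in the frame of the right half-line.

For $\phi$ we have $\alpha=\sqrt{2yN_+}$ and $\beta=0$. For $\chi$ we have $|\alpha|\leq|\beta|=|[\chi,\phi]|/\sqrt{2yN_+}$, because $-i[\chi,\bar\chi](x)=-2y\int_x^\infty|\chi|^2\leq0$. By \eqref{density}, $\int_\Omega\phi\chi=O(t_+)$. Hence
\[
[\chi,\phi]^2\,G_\Omega(iy)=\Big(\int_\Omega\chi^2\Big)\big(\rho_+e^{2yt_+}+O(1)\big)+O(t_+^2),
\]
and so $\log|G_\Omega(iy)|=2yt_++o(t_+)$.

Next take $u_1,u_2$ with fixed data at $-L_-$. By \eqref{confluent} and \eqref{bracket}, $\int_\Omega u_ju_k=-iY_{u_j}^T\bJ\,\partial_zY_{u_k}$ at $x=L_+$. As $|\det(Y_{u_1},Y_{u_2})|=1$, we obtain from \eqref{gronwall} and Cauchy's estimates that
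\[
|G_\Omega(z)|=|\det(\partial_zY_{u_1},\partial_zY_{u_2})|\leq e^{2t_+|\Im z|+o(t_+)}
\]
locally uniformly. Lemma~\ref{zeros} with $g=0$ shows that the zeros of $G_\Omega$ approach every real point. For each $n$ we may thus choose first $L_-\geq n$, and then $L_+\geq n$, so that every point of $[-n,n]$ is within $1/n$ of $\spec_2(H,\cL_\Omega)$.

(II) The essential spectrum of $H$ contains that of the half-line operators, so $\spec(H)=\RR$. Let $\psi_\pm$ be the solutions given by Lemma~\ref{jost} at $\pm\infty$, the second one after undoing the reflection. Then $[\psi_\pm^\#,\psi_\pm]=\pm i$. Put $F=[\psi_-,\psi_+]$. For $x\leq x'$ the Green function is $-\psi_-(x)\psi_+(x')/F$, and this gives its continuation.

By Lemma~\ref{jost}(b), $\int_\Omega uv=t_+P_+(u,v)+t_-P_-(u,v)+O(1)$, where
\[
P_\pm(u,v)=[u,\psi_\pm][v,\psi_\pm^\#]+[u,\psi_\pm^\#][v,\psi_\pm].
\]
In the basis $\psi_\pm^\#,\psi_\pm$, the form $P_\pm$ has zero diagonal and off-diagonal entries equal to $1$. Passing to a basis of Wronskian $1$ multiplies determinants by $-1$. Therefore
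\[
G_\Omega=t_+^2+t_-^2+2t_+t_-P_-(\psi_+^\#,\psi_+)+O(t_++t_-).
\]
The Pl\"ucker identity for the four vectors $\psi_+^\#,\psi_+,\psi_-^\#,\psi_-$ reads
\[
[\psi_+^\#,\psi_-][\psi_+,\psi_-^\#]=FF^\#-1 .
\]
So $P_-(\psi_+^\#,\psi_+)=2FF^\#-1$, which proves \eqref{lineasym}. On $\RR$ the left side of the last display is a squared modulus, so $|F|\geq1$. Hence the right side of \eqref{lineasym} eventually has positive real part in a fixed neighbourhood of any given real point. The final assertion follows from Hurwitz's theorem.
\end{proof}

We now express the alternative in terms of the potential. No upper bound on $V$ and no smoothness are needed.

\begin{thm}\label{growth}
Let $V\in L^2_{\mathrm{loc}}(\RR)$ be real, and suppose that $V(x)\geq-(\nu^2+o(1))x^2$ as $|x|\to\infty$, for some $\nu\geq0$. Then both ends are in the limit point case and
\[
\gamma_\pm\leq2\nu .
\]
If $\nu=0$, there is a set $S\subset(0,\infty)$ of finite Lebesgue measure such that the exhaustion $(-L_n,L_n)$ is exact whenever $L_n\to\infty$ and $L_n\notin S$. The corresponding statements hold in class \textup{(S)} on the half-line.
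\end{thm}
\begin{proof}
We consider the right end and omit the index. For $x>0$ we have $[\phi,\bar\phi]=2iyN\neq0$, so $\phi(x)\neq0$. The function $R=-\phi'/\phi$ satisfies
\[
R'=R^2-V+iy,\qquad\Im R=-(\arg\phi)'=\frac{yN}{|\phi|^2}=\frac1{2t'} .
\]
Put $\Theta_k=\int_k^{k+1}\Im R$ for $k\in\mathbb{N}$. If $V\geq-b^2$ on $[k,k+1]$, where $b\geq1$, then
\[
\big(\arg(R+ib)\big)'=\Im R-b+\Im\frac{iy-b^2-V}{R+ib}\geq\Im R-b-y .
\]
Since $0<\arg(R+ib)<\pi$, we get $\Theta_k\leq\pi+b+y$. So, for every $\tilde\nu>\nu$, $\Theta_k\leq\tilde\nu k$ for large $k$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{time}
t(k+1)-t(k)\geq\frac1{2\Theta_k}\geq\frac1{2\tilde\nu k},\qquad t(x)\geq\frac{\log x}{2\tilde\nu}-C .
\end{equation}
In particular $N\to\infty$, which is the limit point condition.

For $0<\varepsilon\leq1/8$, let $S_k(\varepsilon)=\{x\in[k,k+1]:|\rho(x)|\leq\varepsilon\}$. Divide $[k,k+1]$ into at most $1+\Theta_k$ intervals, on each of which $\arg\phi$ varies by at most $1$. On such an interval, $\Re(\zeta\phi^2)\geq|\phi|^2/2$ for a constant $\zeta$ of modulus one. If it contains two points $x_1<x_2$ of $S_k(\varepsilon)$, then
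\[
\tfrac12\big(N(x_2)-N(x_1)\big)\leq\Big|\int_{x_1}^{x_2}\phi^2\Big|\leq2\varepsilon N(x_2),
\]
and so $t(x_2)-t(x_1)\leq4\varepsilon/y$. Summing over the intervals,
\begin{equation}\label{small}
\int_{S_k(\varepsilon)}t'\,\dd x\leq Ck\varepsilon .
\end{equation}

Suppose that $|\rho|\leq C_0e^{-2gt}$ with $g>0$. For large $k$ we may take $\varepsilon=C_0e^{-2gt(k)}$, and then $S_k(\varepsilon)=[k,k+1]$. Comparing \eqref{small} with the first part of \eqref{time} gives $e^{2gt(k)}\leq Ck^2$. The second part now forces $g\leq2\tilde\nu$. Hence $\gamma\leq2\nu$.

Finally, let $\nu=0$. By the Cauchy--Schwarz inequality and \eqref{small},
\[
|S_k(k^{-6})|^2\leq2\Theta_k\int_{S_k(k^{-6})}t'\,\dd x\leq Ck^{-4}.
\]
Let $S$ be the union of the sets $S_k(k^{-6})$, for $k\geq2$ and for both ends. It has finite measure. For $L\geq2$ outside $S$ we have $|\rho_\pm(L)|\geq L^{-6}$, while $t_\pm(L)/\log L\to\infty$ by \eqref{time}. So Lemma~\ref{twoends} applies. On the half-line we use Theorem~\ref{main}(I) instead.
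\end{proof}

For instance, the theorem covers the Stark potential $V(x)=-x$, for which $\spec(H)=\RR$. If $V$ is bounded below, Lemma~\ref{twoends} shows that no exceptional set is needed.

\section{Benchmark examples}\label{examples}

Our first model is the harmonic oscillator benchmark of \cite{BH} with the sign of the potential reversed. It shows that $o(x^2)$ cannot be replaced by $O(x^2)$ in the exactness statement of Theorem~\ref{growth}, and that the bound $2\nu$ is attained.

\begin{col}\label{inverted}
Let $\nu>0$, and let $V\in L^2_{\mathrm{loc}}(\RR)$ be real and equal to $-\nu^2x^2$ for large $|x|$. Then $\gamma_\pm=2\nu$ and $\spec(H)=\RR$. As $L\to\infty$, $\spec_2(H,\cL_{(-L,L)})$ converges in $|\Im z|<2\nu$ to the set of resonances and their conjugates. If $V(x)=-\nu^2x^2$ for all $x$, it converges in $\CC$ to
\[
\{i\nu,-i\nu\}\cup(\RR+2i\nu)\cup(\RR-2i\nu).
\]
\end{col}
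\begin{proof}
For large positive $x$ there are solutions $f_\pm$, entire in $z$, which are multiples of the parabolic cylinder functions $U(\mp iz/2\nu,\sqrt{2\nu}\,e^{\mp i\pi/4}x)$. Their expansions \cite[\S12.9]{NIST} give, locally uniformly in $z$,
\begin{align*}
f_\pm&=e^{\pm i\nu x^2/2}\,x^{-1/2\pm iz/2\nu}\big(1+O(x^{-2})\big),\\
f_\pm'/f_\pm&=\pm i\nu x+\Big(-\frac12\pm\frac{iz}{2\nu}\Big)\frac1x+O(x^{-3}).
\end{align*}
Take any boundary condition at $0$, and $z\in\CC_+$. For large $x$, $\varphi=c_-f_-+c_+f_+$ with $c_-\neq0$. So $\int_0^L|\varphi|^2$ is comparable with $L^{\Im z/\nu}$, and
\[
t(L)=\frac{\log L}{2\nu}+O(1).
\]
By \eqref{confluent}, a primitive of $f_-^2$ is $-f_-^2\,\partial_z(f_-'/f_-)$. Hence, locally uniformly in $\CC_+$,
\begin{equation}\label{outside}
G_L(z)=c_-^2f_-(L)^2\Big(\frac i{2\nu L}+O(L^{-3})\Big)+O(\log L).
\end{equation}
The first term has size $L^{\Im z/\nu-2}$, and it dominates when $\Im z>2\nu$. For $y>2\nu$ it follows that $|\rho(L)|$ is comparable with $L^{-2}$. Thus $\gamma=2\nu$, and every sequence $L_n\to\infty$ satisfies \eqref{good}. The same holds at $-\infty$, so $t_+/t_-\to1$ on $(-L,L)$ and Theorem~\ref{line}(II) applies.

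If $V=-\nu^2x^2$ everywhere, then by parity $G_{(-L,L)}$ is four times the product of the half-line functions $G_L$ for the Dirichlet and Neumann conditions. By \eqref{outside}, their zeros do not accumulate in $|\Im z|>2\nu$. By Theorem~\ref{main}(II)(c), they approach every point with $|\Im z|=2\nu$. The product $U(b,0)U'(b,0)$ vanishes exactly at $b=-k-1/2$, $k=0,1,\dots$ \cite[\S12.2]{NIST}. So the resonances are $-i\nu(2k+1)$, and only the first lies in the strip.
\end{proof}

In this example the Weyl functions are meromorphic in the whole plane. So $\gamma$ can be smaller than the width of the strip of continuation.

The second model describes waves in a layered medium. Take class (D) with $q=0$ and $w=I$ for $x\geq x_0$. Beyond $x_0$ the product $\varphi\cdot\varphi$ is constant. Hence $t(L)=L+O(1)$ and $\rho(L)=O(Le^{-2yL})$ for every $y$. Thus $\gamma=\infty$, and the second order spectra converge in $\CC$ to all the resonances and their conjugates. For example, if $x_0=1$, $w=\operatorname{diag}(4,1)$ on $[0,1)$ and $\xi=(0,1)^T$, then for $L\geq1$
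\[
G_L(z)=1+(L-1)\big(\cos^22z+\tfrac14\sin^22z\big).
\]
The zeros approach the solutions of $\tan2z=\pm2i$ at the rate $1/L$.

The third model has finite-dimensional trial spaces. Let $H$ be the Jacobi matrix with zero diagonal and off-diagonal entries $1,2,3,\dots$. The recurrence $(k+1)p_{k+1}+kp_{k-1}=zp_k$ gives $p_k(3i)=i^k(2k+1)$. This sequence is not square summable, so $H$ is in the limit point case. For $y=3$,
\[
N(L)=\tfrac43L^3+O(L),\qquad G_L(3i)=(-1)^{L-1}2L^2+O(1).
\]
Hence $t(L)=\frac12\log L+O(1)$, $|\rho(L)|$ is comparable with $1/L$, and $\gamma=1$. The trial spaces are nested and take every positive dimension. Nevertheless, by Theorem~\ref{main}, the second order spectra accumulate at no point of $\spec(H)=\RR$, and they approach every point of the lines $\RR\pm i$.

\section*{Appendix}

We recall the standard representation of a Jacobi matrix as a system \eqref{system}, see \cite{Remling}. Let
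\[
(Hf)_k=a_kf_{k+1}+b_kf_k+a_{k-1}f_{k-1},\qquad a_{-1}=0 .
\]
Let $p_k$ and $s_k$ be the polynomials of the first and second kind, normalised by $p_0=1$, $s_0=0$ and $s_1=1/a_0$. Put
\[
e_k=\begin{bmatrix}p_k(0)\\-s_k(0)\end{bmatrix},\qquad q=0,\qquad w=e_ke_k^T\quad\text{on }[k,k+1).
\]
Constancy of the discrete Wronskian gives $a_k[e_{k+1},e_k]=1$. In particular $w\neq0$.

Let $u$ solve \eqref{system}. Then $f_k=e_k^Tu(x)$ is constant on $[k,k+1]$, and $u(k+1)=u(k)+zf_k\bJ e_k$. Therefore
\[
(Hf)_k=zf_k+(a_ke_{k+1}+b_ke_k+a_{k-1}e_{k-1})^Tu(k).
\]
The vector in brackets is $0$ for $k\geq1$, and $(0,-1)^T$ for $k=0$. So the initial value $\xi=(1,0)^T$ gives $f_k=p_k(z)$, and $\vartheta(0)=(0,-1)^T$ gives $f_k=s_k(z)$. It follows that
\[
G_L(z)=\sum_{k=0}^{L-1}p_k(z)^2\qquad\text{and}\qquad m(z)=\langle(H-z)^{-1}\delta_0,\delta_0\rangle .
\]

\end{document}
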